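# Decoupling of Combinatorial Sums without Dilation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(\phi_{ij})$ be an $n\times n$ matrix of independent real random variables. Let $S=\sum_i\phi_{i\Pi(i)}$ with a uniform random permutation $\Pi$, and let $\widetilde S$ be the corresponding sum with independent uniform indices. Dümbgen (1998) dominated the centered sum $S$ by a multiple of the centered sum $\widetilde S$ and conjectured that the multiplier can be dropped. We study the price of dropping it for tail probabilities. Without moment assumptions, $\alpha:=\mathbb P\{S\ge t\}>0$ implies

$$\mathbb P\{\widetilde S\ge t\}\ \ge\ \alpha^{p_n}\exp\Big(-C\big(1+\log(1/\alpha)\big)^{16/17}\Big),\qquad p_n:=\frac{n\log n}{\log n!},$$

with a universal constant $C$. Together with an explicit example, this shows that the largest ratio $\mathbb P\{S\ge t\}/\mathbb P\{\widetilde S\ge t\}$ subject to $\alpha\ge e^{-L}$ equals

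$$\exp\big((1+o(1))\min(L/\log n,\ n)\big)$$

as $n\to\infty$, uniformly in $L\ge(\log n)^{18}$. For fixed $L\ge4$, its lower limit as $n\to\infty$ is at least $L^{\log_2e}/23$. For maxima of processes, a loss polynomial in the size of the index set is unavoidable.

**Keywords:** Brascamp–Lieb inequality, decoupling, linear rank statistic, random permutation, relative entropy

## 1 Introduction and statement of results

A decoupling inequality replaces dependent summands with independent ones. Usually the independent sum has to be multiplied by a constant, as in the tail comparison of de la Peña and Montgomery-Smith (1995) for U-statistics. Such a dilation changes the constant in an exponential bound, and it may lose all information about thresholds near the end of the range. Hoeffding's (1963) comparison of sampling with and without replacement is valuable largely because it needs no dilation.

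Throughout, $n\ge2$ and $\Phi=(\phi_{ij})_{1\le i,j\le n}$ is a matrix of independent real random variables, possibly constants. Put

$$S:=\sum_{i=1}^n\phi_{i\Pi(i)},\qquad \widetilde S:=\sum_{i=1}^n\phi_{i\widetilde\Pi(i)},$$

where $\Pi$ is a uniform random permutation of $\{1,\dots,n\}$, $\widetilde\Pi$ is uniform on $\{1,\dots,n\}^n$, and both are independent of $\Phi$. Two examples are worth keeping in mind.

EXAMPLE 1 (Permutation and bootstrap tests). Let $\phi_{ij}=a_ib_j$ with fixed $a,b\in\mathbb R^n$. Then $\mathbb P\{S\ge t\}$ is the p-value of a linear permutation test or rank test. Resampling the scores $b_j$ with replacement yields $\mathbb P\{\widetilde S\ge t\}$ instead.

EXAMPLE 2 (Matching with penalties). For $1\le k\le n$ let

$$\phi_{ij}:=\begin{cases}1&\text{if } i=j\le k,\\ -1&\text{if } i\ne j\le k,\\ 0&\text{if } j>k.\end{cases}$$

Either sum reaches $k$ precisely if the rows $1,\dots,k$ select their own columns and no other row selects one of these columns. With $0^0:=1$ this gives

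$$(1)\qquad \mathbb P\{S\ge k\}=\frac{(n-k)!}{n!},\qquad \mathbb P\{\widetilde S\ge k\}=\frac{(n-k)^{n-k}}{n^n}.$$

For integrable entries, which may even be stochastic processes, Dümbgen (1998, Theorem 2) proved

$$\mathbb E\,\Psi(S-\mathbb ES)\ \le\ \mathbb E\,\Psi_{\rm s}\big(\gamma(\widetilde S-\mathbb ES)\big)$$

for a large class of convex $\Psi$. Here $\Psi_{\rm s}$ is the even part of $\Psi$, and $\gamma\le16/(1-e^{-1})$. He conjectured that $\gamma=1$ suffices. Taken literally this is too much. For a fixed matrix with vanishing row and column sums, Hoeffding's (1951) variance formula gives $\operatorname{Var}S=\frac n{n-1}\operatorname{Var}\widetilde S$. So we insist on $\gamma=1$ and ask what has to be paid elsewhere.

Concentration inequalities for $S$ are due to Chatterjee (2007), Albert (2019) and Polaczyk (2023), among others; see Zou et al. (2026) for double-indexed statistics. They involve variances and bounds for the entries, rather than the actual tail of $\widetilde S$. The closest earlier result known to us is a permanent inequality of Bristiel and Caputo (2024), which sharpens one of Carlen, Lieb and Loss (2006). With

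$$p_n:=\frac{n\log n}{\log n!}\in\ ]1,2],\qquad p_n=1+\frac{1+o(1)}{\log n},$$

it implies

$$(2)\qquad \mathbb P\{S\ge t\}^{p_n}\ \le\ \inf_{\lambda\ge0}\mathbb E\exp\big(\lambda(\widetilde S-t)\big).$$

The right-hand side can be far larger than $\mathbb P\{\widetilde S\ge t\}$. For instance, it equals one for all $t$ if some entry has a polynomial upper tail. General methods for recovering tails from truncated exponential moments, such as that of Klass and Nowicki (2007), bring back a dilation. Our first result replaces the Chernoff bound in (2) with the probability itself.

**Theorem 1.** *There is a universal constant $C$ such that for all $n$, $\Phi$ and $t\in\mathbb R$ with $\alpha:=\mathbb P\{S\ge t\}>0$,*

$$\mathbb P\{\widetilde S\ge t\}\ \ge\ \alpha^{p_n}\exp\Big(-C\big(1+\log(1/\alpha)\big)^{16/17}\Big).$$

To see how far this can be improved, define

$$R_n(L):=\sup\left\{\frac{\mathbb P\{S\ge t\}}{\mathbb P\{\widetilde S\ge t\}}\ :\ \Phi,\ t\ \text{ such that }\ \mathbb P\{S\ge t\}\ge e^{-L}\right\}.$$

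Any bound $\mathbb P\{\widetilde S\ge t\}\le e^{-L}$ for the independent sum implies $\mathbb P\{S\ge t\}\le R_n(L)e^{-L}$. It turns out that Example 2 is asymptotically the worst case.

**Theorem 2.** **(a)** *As $n\to\infty$, uniformly in $L\ge(\log n)^{18}$,*

$$\log R_n(L)=(1+o(1))\min\Big(\frac L{\log n},\,n\Big).$$

**(b)** *As $L\to\infty$,*

$$\sup_{n\ge2}\,\log R_n(L)=(1+o(1))\frac L{\log L}.$$

In Example 1, therefore, a bootstrap p-value of at most $e^{-L}$ forces a permutation p-value of at most $e^{-(1-o(1))L}$, whatever $n$, $a$ and $b$ are. For real entries, Dümbgen's conjecture also becomes true if the right-hand side is measured in $L^q$ with any $q>1$. The constant blows up doubly exponentially as $q\downarrow1$.

**Corollary 1.** *For $q>1$ let $\Gamma_q$ be the smallest constant such that*

$$\mathbb E\,\psi(S)\ \le\ \Gamma_q\big(\mathbb E\,\psi(\widetilde S)^q\big)^{1/q}$$

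*for all $n$, all $\Phi$ and all convex $\psi:\mathbb R\to[0,\infty[$. Then $\Gamma_q<\infty$, and*

$$\log\Gamma_q=(1+o(1))\,(q-1)\,e^{1/(q-1)}\qquad\text{as } q\downarrow1 .$$

Two further improvements suggest themselves. Since $p_n\to1$, one might expect a comparison up to a universal factor when $n$ is large relative to $L$. One might also hope for a version for processes. Neither is possible.

**Theorem 3.** **(a)** *For every $L\ge4$,*

$$\liminf_{n\to\infty}R_n(L)\ \ge\ L^{\log_2e}/23.$$

**(b)** *Let $N=2^k$ with $k\ge1$. For all sufficiently large $n$ there are fixed real functions $\phi_{ij}$ on a set $\mathcal T$ with $N$ points such that*

$$\mathbb P\Big\{\max_{s\in\mathcal T}S(s)\ge0\Big\}=1\qquad\text{and}\qquad\mathbb P\Big\{\max_{s\in\mathcal T}\widetilde S(s)\ge0\Big\}\le N^{-1/5}.$$

By a union bound, Theorem 1 does hold for maxima over $N$ points if $\alpha$ is replaced with $\alpha/N$. Part (b) shows that some power of $N$ must be lost.

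Theorem 1 is a special case of a result that does not mention permutations.

**Theorem 4.** *Let $1\le p\le2$, and let $X_1,\dots,X_n$ be real random variables such that*

$$(3)\qquad \mathbb E\prod_{i=1}^nf_i(X_i)\ \le\ \prod_{i=1}^n\big(\mathbb Ef_i(X_i)^p\big)^{1/p}$$

*for all bounded measurable $f_i\ge0$. Let $\widetilde X_1,\dots,\widetilde X_n$ be independent, with $\widetilde X_i$ distributed as $X_i$. If $\mathbb P\{\sum_iX_i\ge t\}=e^{-L}>0$, then*

$$-\log\mathbb P\Big\{\sum_i\widetilde X_i\ge t\Big\}\ \le\ pL+C(1+L)^{16/17},$$

*where $C$ is a universal constant.*

Condition (3) is preserved when independent vectors are concatenated. Hence Theorem 1 extends to sums of any number $d$ of independent combinatorial sums of order $n$, as in stratified permutation tests. There the exponent $p_n$ is optimal for each fixed $n$. Indeed, $d$ copies of Example 2 with $k=n$ and $t=nd$ give the probabilities $\alpha=(n!)^{-d}$ and $n^{-nd}=\alpha^{p_n}$.

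We have not optimized the exponent $16/17$, and our value of $C$ is too large for numerical use. The order of $\log R_n(L)$ for $L<(\log n)^{18}$ is not determined here in general. In particular, we do not know whether $\limsup_nR_n(L)$ grows polynomially in $L$.

## 2 Proofs

Apart from textbook facts, we use one external result (Bristiel and Caputo 2024, Corollary 1.14 with $p=p_n$). For every $n\times n$ matrix $(a_{ij})$ with nonnegative entries,

$$(4)\qquad \mathbb E\prod_{i=1}^na_{i\Pi(i)}\ \le\ \prod_{i=1}^n\Big(\frac1n\sum_{j=1}^na_{ij}^{p_n}\Big)^{1/p_n}.$$

Several ideas in the proof of Theorem 4 have antecedents. The entropy form of (3) is the duality of Carlen and Cordero-Erausquin (2009). The first step trades entropy for weak correlations, in the spirit of Austin (2020) and Eldan (2020), and uses the familiar linearization of an entropy bound into a variance bound (cf. Anari et al. 2022). Separating rare large summands from small ones is classical; see Le Cam (1965). Rounding on the probability scale occurs in approximate counting (Štefankovič, Vempala and Vigoda 2012).

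For a finitely supported probability measure $\nu$ on $\mathbb R^n$, let $\nu_i$ be its marginals and $\nu^\otimes$ their product. Relative entropy is denoted by $K(\cdot\,|\,\cdot)$. For a product measure $Q$ one has $\sum_iK(\nu_i\,|\,Q_i)\le K(\nu\,|\,Q)$. The following lemma allows us to change the reference measure. It needs only a one-sided bound for the marginals.

**Lemma 1.** *Let $Q\ll Q'$ be finitely supported product measures, and let $0<\varepsilon\le1$. If $\nu_i\le(1+\varepsilon)Q_i$ for all $i$, then*

$$K(\nu\,|\,Q')\ \le\ (1+\varepsilon)K(Q\,|\,Q')+\frac5\varepsilon K(\nu\,|\,Q).$$

**Proof.** For $\ell\in\mathbb R$ and $w<1$, apply $1+y\le e^y$ to $y=-\ell-\log(1-w)$ and multiply by $1-w$. This gives

$$w\ell\ \le\ \ell+e^{-\ell}-1+w+(1-w)\log(1-w)\ \le\ \ell+e^{-\ell}-1+w^2 .$$

The resulting inequality extends to $w=1$ by continuity.

On the support of $Q_i$ let $\ell:=\log(dQ_i/dQ_i')$ and $u:=d\nu_i/dQ_i-1\in[-1,\varepsilon]$. Taking $w=u/\varepsilon$ yields

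$$u\ell\le\varepsilon(\ell+e^{-\ell}-1)+u^2/\varepsilon.$$

Now $\int(e^{-\ell}-1)\,dQ_i\le0$. Moreover $\int u^2dQ_i\le4K(\nu_i\,|\,Q_i)$, because $(1+u)\log(1+u)-u\ge u^2/4$ on $[-1,1]$. Thus

$$\int\ell\,d\nu_i\ \le\ (1+\varepsilon)K(Q_i\,|\,Q_i')+\frac4\varepsilon K(\nu_i\,|\,Q_i).$$

Sum over $i$ and add $K(\nu\,|\,Q)$. $\Box$

**Proof of Theorem 4.** We may assume that each $X_i$ takes finitely many values. For the general case, apply finitely valued maps converging pointwise to the identity; this preserves (3). Use the result with threshold $t-\tau$, pass to the limit by the portmanteau theorem, and let $\tau\downarrow0$.

Let $P$ be the law of $(X_i)_i$ and $H:=\{x:\sum_ix_i\ge t\}$. For $\mu\ll P$, take $f_i=(d\mu_i/dP_i)^{1/p}$ in (3). The variational inequality $\int g\,d\mu\le K(\mu\,|\,P)+\log\int e^gdP$ then gives

$$(5)\qquad K(\mu^\otimes\,|\,P^\otimes)=\sum_iK(\mu_i\,|\,P_i)\ \le\ pK(\mu\,|\,P).$$

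Our aim is a probability measure $\nu$ on $H$ for which $K(\nu\,|\,P^\otimes)$ is not much larger than $pL$. Fix $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small universal constant. All constants in $O(\cdot)$ are universal. Put

$$\Lambda:=p(1+1/\varepsilon)\le4/\varepsilon,\qquad v:=\varepsilon^{-4},\qquad\delta:=\varepsilon^{10},\qquad\eta:=\varepsilon^{15}.$$

*First step: a weakly correlated distribution on $H$.* Let $P_H:=P(\cdot\,|\,H)$. Among all probability measures $\mu\ll P_H$, choose one that maximizes the continuous function

$$F(\mu):=K(\mu^\otimes\,|\,P^\otimes)-\Lambda K(\mu\,|\,P_H).$$

Write $D:=K(\mu^\otimes\,|\,P^\otimes)$. Since $F(\mu)\ge F(P_H)\ge0$, we have $K(\mu\,|\,P_H)\le D/\Lambda$. By (5), $D\le p(L+D/\Lambda)$, that is,

$$(6)\qquad D\le(1+\varepsilon)pL.$$

Let $Z\sim\mu$. We claim that for arbitrary functions $g_i$,

$$(7)\qquad \operatorname{Var}\sum_ig_i(Z_i)\ \le\ \Lambda\sum_i\operatorname{Var}g_i(Z_i).$$

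Assume the $g_i(Z_i)$ are centered, and let $g(z):=\sum_ig_i(z_i)$ and $\bar g_i:=\mathbb E(g(Z)\,|\,Z_i)$. For small $|s|$, the measure $(1+sg)\mu$ is a competitor for $\mu$. The second derivative of $F((1+sg)\mu)$ at $s=0$ equals $\sum_i\mathbb E\bar g_i^2-\Lambda\,\mathbb Eg(Z)^2$, and it must be nonpositive. Hence

$$\mathbb Eg(Z)^2=\sum_i\mathbb E\,g_i(Z_i)\bar g_i\ \le\ \Big(\sum_i\mathbb Eg_i(Z_i)^2\Big)^{1/2}\big(\Lambda\,\mathbb Eg(Z)^2\big)^{1/2},$$

which proves (7).

*Second step: creating a margin above the threshold.* Shift the coordinates, and $t$ accordingly, so that $0$ is a median of every $Z_i$. Let $c(x):=\max(-1,\min(1,x))$. The function $\sigma\mapsto\sum_i\mathbb E\,c(Z_i/\sigma)^2$ is continuous on $]0,\infty[$ and vanishes at infinity. Either it attains the value $v$, or it stays below $v$ for arbitrarily small $\sigma$. After a common rescaling we are therefore in one of two cases:

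- Case A: $\sum_i\mathbb E\,c(Z_i)^2=v$.
- Case B: $\sum_i\mathbb E\,c(Z_i)^2<v$, and every nonzero value of every $Z_i$ has modulus greater than $1$.

Since $0$ is a median, the Cauchy–Schwarz inequality gives $(\mathbb E\,c(Z_i))^2\le\mathbb E\,c(Z_i)^2/2$. Thus $\operatorname{Var}c(Z_i)\ge\mathbb E\,c(Z_i)^2/2$.

Let $Z^*\sim\mu^\otimes$ be independent of $Z$. Given $(Z,Z^*)$, and independently for each $i$, set $Y_i:=Z_i^*$ with probability $\varepsilon\,(c(Z_i^*)-c(Z_i))^+$, and $Y_i:=Z_i$ otherwise. Then

$$(8)\qquad Y_i-Z_i\ \ge\ c(Y_i)-c(Z_i)\ \ge\ 0.$$

Let $\lambda$ be the law of $Y$. Subtracting the mass that leaves a point $x$ from the mass that arrives there, we find

$$\lambda_i\{x\}=\mu_i\{x\}\Big(1+\varepsilon\big(c(x)-\mathbb E\,c(Z_i)\big)\Big).$$

Bounding relative entropy by the $\chi^2$-divergence, we obtain

$$(9)\qquad \lambda_i\le(1+2\varepsilon)\mu_i,\qquad K(\lambda^\otimes\,|\,\mu^\otimes)\le\varepsilon^2v,\qquad\sum_i\mathbb E\,c(Y_i)^2\le2v.$$

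Given $Z$, the $Y_i$ are independent, and the conditional law of $Y_i$ depends only on $Z_i$. Decomposing the variance by conditioning on $Z$, and using $\Lambda\ge1$, we see that (7) also holds for $Y$.

Set $\xi:=\varepsilon v/4$ in Case A and $\xi:=0$ in Case B. In Case A the sum $\sum_i(c(Y_i)-c(Z_i))$ has mean $\varepsilon\sum_i\operatorname{Var}c(Z_i)\ge2\xi$ and variance at most $6\Lambda v$. Recall that $\sum_iZ_i\ge t$ almost surely. By (8) and Chebyshev's inequality,

$$(10)\qquad \mathbb P\Big\{\sum_iY_i<t+\xi\Big\}=O\Big(\frac{\Lambda}{\varepsilon^2v}\Big)=O(\varepsilon).$$

In Case B this probability is zero.

*Third step: resampling.* We now replace $Y$ with a vector $W$ whose law has a controlled density with respect to $\lambda^\otimes$.

Call $i$ *light* if $\mathbb E\,c(Y_i)^2\le\delta$, and *heavy* otherwise. Let $I$ be the set of light indices. By (9), the number $h$ of heavy indices is at most $2v/\delta=2\varepsilon^{-14}$. For $i\in I$ put $b_i:=\mathbb P\{|Y_i|>1\}\le\delta$, and note that $b:=\sum_{i\in I}b_i\le2v$.

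Each heavy index is treated separately, while the large values of the light indices are pooled:

- For each heavy $i$, partition a copy of $[0,1[$ into intervals $A(i,x)$ of length $\lambda_i\{x\}$. There is one interval for each support point $x$ of $\lambda_i$, and they are arranged by increasing $x$.
- Partition $[0,b[$ into intervals $A(i,x)$ of length $\lambda_i\{x\}$. There is one interval for each $i\in I$ and each support point $x$ of $\lambda_i$ with $|x|>1$. They are arranged by nondecreasing $x$.

Let $J:=\{j\in I:|Y_j|>1\}$. Given $Y$, choose $U_j$ uniformly from $A(j,Y_j)$ for every $j$ that is heavy or belongs to $J$. With further independent variables $\theta_j$, uniform on $[0,1]$, define

$$U_j':=U_j+\eta\,\theta_j\quad(j\text{ heavy}),\qquad U_j':=U_j+\varepsilon\,\theta_j\quad(j\in J).$$

For heavy $j$, the variable $U_j$ is uniform on $[0,1[$, so $U_j'$ has density at most one. Similarly, the intensity measure of the point process $(U_j)_{j\in J}$ is Lebesgue measure on $[0,b[$. Hence that of $(U'_j)_{j\in J}$ is bounded by Lebesgue measure.

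If $j\in J$ and $U'_j$ lies in the pooled interval $A(i,x)$, we say that $j$ *sends* the value $x$ to $i$. In that case $x\ge Y_j$. Let $J'\subset I$ be the set of indices that receive a value. The intensity bound gives $\mathbb P\{i\in J'\}\le b_i$.

Let $G_0$ be the event that none of the following four things happens.

1. $\#J>3v$. Since $\mathbb E\#J\le2v$, inequality (7) for $Y$ bounds this probability by $2\Lambda/v$.
2. $U_j'\ge1$ for some heavy $j$. This has probability at most $h\eta\le2\varepsilon$.
3. $U_j'\ge b$ for some $j\in J$. This requires $U_j\ge b-\varepsilon$, so it has probability at most $\varepsilon$.
4. $\#J\le3v$, and two members of $J$ send values to the same index. The intervals belonging to one light index have total length at most $\delta$. So, given $Y$ and the $U_j$, any particular pair collides with probability at most $\delta/\varepsilon$. The total probability is at most $9v^2\delta/\varepsilon=9\varepsilon$.

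Thus $\mathbb P(G_0)=1-O(\varepsilon)$.

For $i\in I$ let $T_i$ have law $\lambda_i(\cdot\,|\,[-1,1])$. These variables are independent of each other and of everything else. On $G_0$ define $W$ as follows:

- For heavy $i$, $W_i$ is the value $x$ with $U_i'\in A(i,x)$. Thus $W_i\ge Y_i$.
- For $i\in J'$, $W_i$ is the value sent to $i$.
- For $i\in I\setminus J'$, $W_i:=T_i$.

On $G_0$, sending is a bijection from $J$ to $J'$ that never decreases a value. Therefore

$$\sum_iW_i-\sum_iY_i\ \ge\ \Delta_1-\Delta_2,$$

where

$$\Delta_1:=\sum_{i\in I}\big(T_i-Y_i1\{|Y_i|\le1\}\big),\qquad\Delta_2:=\sum_{i\in J'}|T_i|.$$

In Case B, $\Delta_1=\Delta_2=0$. In Case A we use

$$\mathbb ET_i^2\le2\,\mathbb E\,c(Y_i)^2\le2\delta,\qquad \mathbb E\,Y_i1\{|Y_i|\le1\}=(1-b_i)\,\mathbb ET_i.$$

Together with the independence of $J'$ and $(T_i)$, and with (7) for $Y$, these give

$$|\mathbb E\Delta_1|\le b\sqrt{2\delta},\qquad\mathbb E\Delta_2\le b\sqrt{2\delta},\qquad\operatorname{Var}\Delta_1\le4v+2\Lambda v.$$

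Here $b\sqrt{2\delta}\le3\varepsilon^5v=12\varepsilon^4\xi$. The inequalities of Chebyshev and Markov show that $\mathbb P\{\Delta_1-\Delta_2<-\xi\}=O(\varepsilon)$. Combined with (10), this proves in both cases that

$$G:=G_0\cap\{W\in H\}\quad\text{satisfies}\quad\mathbb P(G)=1-O(\varepsilon).$$

*Fourth step: the entropy of the resampled vector.* Let $\nu$ be the conditional law of $W$ given $G$, so that $\nu(H)=1$.

If $i$ is heavy, or if $i\in I$ and $|x|>1$, the density and intensity bounds above give $\mathbb P(G\cap\{W_i=x\})\le\lambda_i\{x\}$. In the remaining case this probability is at most $\mathbb P\{T_i=x\}\le\lambda_i\{x\}/(1-\delta)$. Consequently, for a universal $C_1\ge1$,

$$(11)\qquad\nu_i\le(1+C_1\varepsilon)\lambda_i\qquad\text{for all } i.$$

Next fix a support point $w$ of $\nu$, and let $J_w:=\{i\in I:|w_i|>1\}$. On $G\cap\{W=w\}$ we have $J'=J_w$ and $\#J=\#J_w\le3v$. Condition on $Y$ and the $U_j$, and sum over the bijections from $J$ to $J_w$. Since the $\theta_j$ and $T_i$ are independent,

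$$\begin{aligned}
\mathbb P(G\cap\{W=w\})&\le\prod_{i\notin I}\frac{\lambda_i\{w_i\}}\eta\ \cdot\ (\#J_w)!\prod_{i\in J_w}\frac{\lambda_i\{w_i\}}\varepsilon\ \cdot\prod_{i\in I\setminus J_w}\frac{\lambda_i\{w_i\}}{1-b_i}\\
&\le\eta^{-h}\,(3v/\varepsilon)^{3v}\,e^{4v}\,\lambda^\otimes\{w\}.
\end{aligned}$$

It follows that

$$(12)\qquad K(\nu\,|\,\lambda^\otimes)=O\big(\varepsilon^{-14}\log(1/\varepsilon)\big)=O(\varepsilon^{-15}).$$

We apply Lemma 1 twice, first with (9) and then with (11) and (12):

$$\begin{aligned}
K(\lambda^\otimes\,|\,P^\otimes)&\le(1+2\varepsilon)D+O(\varepsilon v),\\
K(\nu\,|\,P^\otimes)&\le(1+C_1\varepsilon)K(\lambda^\otimes\,|\,P^\otimes)+O(\varepsilon^{-16}).
\end{aligned}$$

Since $\nu(H)=1$, Jensen's inequality and (6) yield

$$-\log P^\otimes(H)\ \le\ K(\nu\,|\,P^\otimes)\ \le\ pL+O(\varepsilon L+\varepsilon^{-16}).$$

Take $\varepsilon:=\varepsilon_0(1+L)^{-1/17}$. $\Box$

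**Proof of Theorem 1.** Let $X_i:=\phi_{i\Pi(i)}$. The variables $\phi_{i\widetilde\Pi(i)}$ are independent and have the same marginal laws as the $X_i$. With $a_{ij}:=\mathbb Ef_i(\phi_{ij})$, independence of the entries gives $\mathbb E\prod_if_i(X_i)=\mathbb E\prod_ia_{i\Pi(i)}$. By Jensen's inequality,

$$\frac1n\sum_ja_{ij}^{p_n}\le\mathbb Ef_i(X_i)^{p_n}.$$

So (4) implies (3) with $p=p_n$, and Theorem 4 applies. $\Box$

**Proof of Theorem 2.** Suppose that $\mathbb P\{S\ge t\}=e^{-\ell}$, and let

$$r:=\log\frac{\mathbb P\{S\ge t\}}{\mathbb P\{\widetilde S\ge t\}}.$$

With probability $n!/n^n\ge e^{-n}$ the map $\widetilde\Pi$ is a permutation, and it is then uniformly distributed. This observation and Theorem 1 give

$$(13)\qquad r\ \le\ \min\Big(n,\ (p_n-1)\ell+C(1+\ell)^{16/17}\Big).$$

If $L\ge(\log n)^{18}$, then $(1+L)^{16/17}=o(L/\log n)$ uniformly. This proves the upper bound in (a).

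For (b), define $m=m(\ell)\ge e$ by $m(\log m-1)=\ell$. If $n\le m$, then $r\le m$. If $n>m$, then $\log n!\ge n(\log n-1)$ implies

$$(p_n-1)\ell\le\frac{\ell}{\log n-1}\le m.$$

In either case, with a universal $C_2$,

$$(14)\qquad r\ \le\ m+C_2m^{19/20}.$$

The function $m(\cdot)$ is increasing, and $m(L)\sim L/\log L$. This proves the upper bound in (b).

For the lower bounds, use Example 2 with $k:=\min(n,\lfloor L/\log n\rfloor)$. By (1), $\mathbb P\{S\ge k\}\ge n^{-k}\ge e^{-L}$. The sequence $(1+1/j)^j$, with the value $1$ at $j=0$, is increasing. Hence

$$\frac{\mathbb P\{S\ge k\}}{\mathbb P\{\widetilde S\ge k\}}=\prod_{j=n-k}^{n-1}\Big(1+\frac1j\Big)^j\ \ge\ \prod_{j=0}^{k-1}\Big(1+\frac1j\Big)^j=\frac{k^k}{k!}=e^{(1+o(1))k}$$

as $k\to\infty$. This completes (a). For (b) take $n=\lfloor L/\log L\rfloor$, in which case $k=n$. $\Box$

**Proof of Corollary 1.** Let $0<a<1$, and keep the notation of the previous proof. By (14),

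$$\log\frac{\mathbb P\{S\ge t\}}{\mathbb P\{\widetilde S\ge t\}^{1-a}}=(1-a)r-a\ell\ \le\ m-am\log m+C_2m^{19/20}.$$

We have $C_2m^{19/20}\le a^2m+C_2^{20}a^{-38}$. Maximizing over $m$, we bound the last display by

$$M(a):=a\exp(1/a-1+a)+C_2^{20}a^{-38}.$$

This bound carries over to open half-lines by a limit, and to lower tails by changing the sign of $\Phi$. For convex $\psi$, the set $\{\psi>u\}$ is a union of at most two open half-lines. Thus

$$\mathbb P\{\psi(S)>u\}\le2e^{M(a)}\,\mathbb P\{\psi(\widetilde S)>u\}^{1-a}.$$

Let $a_0:=1-1/q$ and $a:=a_0-a_0^3$, so that $q(1-a)=1+qa_0^3$. By homogeneity it suffices to treat $\mathbb E\,\psi(\widetilde S)^q\le1$. Markov's inequality then gives

$$\mathbb E\,\psi(S)\ \le\ 1+2e^{M(a)}\int_1^\infty u^{-q(1-a)}\,du\ =\ 1+\frac{2e^{M(a)}}{qa_0^3}.$$

So $\Gamma_q$ is finite. As $q\downarrow1$, we have $a\sim q-1$ and $1/a-1=1/(q-1)+o(1)$. This yields the asserted upper bound.

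Conversely, take Example 2 with $k=n=\lfloor e^{1/(q-1)}\rfloor$ and $\psi(x)=(x-n+1)^+$. Then $\Gamma_q\ge n^{n/q}/n!$. Since $a_0\log n\le1-a_0$, Stirling's formula gives

$$\log\Gamma_q\ \ge\ n-a_0n\log n-O(\log n)\ \ge\ a_0n-O(\log n).$$

The right-hand side is $(1+o(1))(q-1)e^{1/(q-1)}$. $\Box$

**Proof of Theorem 3.** For part (a), let $k:=\lfloor\log_2L\rfloor-1\ge1$ and $\rho_j:=\exp(1-2^j)$ for $1\le j\le k$. Then

$$\rho_j=e^{-j}\prod_{l<j}\rho_l,\qquad\alpha:=\prod_{j=1}^k\rho_j\ \ge\ \exp(-2^{k+1})\ \ge\ e^{-L}.$$

Fix an integer $B\ge2$ and let $n>k$. For $j\le k$, let $\phi_{ij}$ equal $B^j$ with probability $\rho_j$, and $-B^{k+1}$ otherwise. For $j>k$, let $\phi_{ij}:=0$. With $t:=\sum_{j=1}^kB^j$ we have $\mathbb P\{S\ge t\}=\alpha$.

Let $N_0,N_1,\dots,N_k$ be independent Poisson variables with means $k-\sum_j\rho_j,\ \rho_1,\dots,\rho_k$. By the Poisson limit theorem for multinomial counts,

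$$\lim_{n\to\infty}\mathbb P\{\widetilde S\ge t\}=\beta_B:=\mathbb P\Big\{\sum_{j=1}^kB^j(N_j-1)\ge B^{k+1}N_0\Big\}.$$

As $B\to\infty$, the indicator of this event converges pointwise. The limiting event requires $N_0=0$. It also requires that either $N_1=\dots=N_k=1$, or the largest $j$ with $N_j\ne1$ has $N_j\ge2$. Since $\mathbb P\{N_j=1\}\le\rho_j$ and $\mathbb P\{N_j\ge2\}\le\rho_j^2/2$,

$$\begin{aligned}
\lim_{B\to\infty}\beta_B&\le e^{-k+\sum_j\rho_j}\Big(\alpha+\sum_{j=1}^k\frac{\rho_j^2}2\prod_{l>j}\rho_l\Big)\\
&=e^{-k+\sum_j\rho_j}\,\alpha\,\Big(1+\frac12\sum_{j=1}^ke^{-j}\Big)\ \le\ 3e^{-k}\alpha.
\end{aligned}$$

The last step uses $\sum_j\rho_j\le\sum_je^{-j}<0.6$. Hence

$$\liminf_{n\to\infty}R_n(L)\ \ge\ \frac{e^k}3\ \ge\ \frac{L^{\log_2e}}{3e^2}\ \ge\ \frac{L^{\log_2e}}{23}.$$

For part (b), let $\mathcal T:=\{-1,1\}^k$. Put $\phi_{ij}(s):=-1$ if $j\le k$ and $s_j\ne(-1)^i$, and $\phi_{ij}(s):=0$ otherwise. The choice $s_j=(-1)^{\Pi^{-1}(j)}$ shows that $\max_sS(s)=0$ always.

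On the other hand, $\max_s\widetilde S(s)\ge0$ holds precisely if no column $j\le k$ is selected by both an even and an odd row. As $n\to\infty$, the $2k$ relevant counts converge in law to independent Poisson variables with mean $1/2$. The probability in question therefore tends to

$$\big(1-(1-e^{-1/2})^2\big)^k<0.85^k<2^{-k/5}=N^{-1/5}.\qquad\Box$$

## References

Albert, M. (2019). Concentration inequalities for randomly permuted sums. In *High Dimensional Probability VIII*, 341-383

Anari, N., V. Jain, F. Koehler, H.T. Pham and T.-D. Vuong (2022). Entropic independence: optimal mixing of down-up random walks. *Proc. 54th ACM Symposium on Theory of Computing*

Austin, T. (2020). Multi-variate correlation and mixtures of product measures. *Kybernetika* **56**, 459-499

Bristiel, A. and P. Caputo (2024). Entropy inequalities for random walks and permutations. *Ann. Inst. H. Poincaré Probab. Statist.* **60**, 54-81. Numbering as in arXiv:2109.06009

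Carlen, E.A. and D. Cordero-Erausquin (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.* **19**, 373-405

Carlen, E.A., E.H. Lieb and M. Loss (2006). An inequality of Hadamard type for permanents. *Methods Appl. Anal.* **13**, 1-18

Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probab. Theory Related Fields* **138**, 305-321

de la Peña, V.H. and S.J. Montgomery-Smith (1995). Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.* **23**, 806-816

Dümbgen, L. (1998). Symmetrization and decoupling of combinatorial random elements. *Statist. Probab. Lett.* **39**, 355-361

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* **176**, 737-755

Hoeffding, W. (1951). A combinatorial central limit theorem. *Ann. Math. Statist.* **22**, 558-566

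Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13-30

Klass, M.J. and K. Nowicki (2007). Uniformly accurate quantile bounds via the truncated moment generating function: the symmetric case. *Electron. J. Probab.* **12**, 1276-1298

Le Cam, L. (1965). On the distribution of sums of independent random variables. In *Bernoulli, Bayes, Laplace Anniversary Volume*, Springer, 179-202

Polaczyk, B. (2023). Concentration bounds for sampling without replacement and Hoeffding statistics. arXiv:2301.03096

Štefankovič, D., S. Vempala and E. Vigoda (2012). A deterministic polynomial-time approximation scheme for counting knapsack solutions. *SIAM J. Comput.* **41**, 356-366

Zou, M., J. Xu, P. Ding and F. Han (2026). Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018
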